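# Sharp conditions for weak ergodicity in a class of inhomogeneous birth and death processes with decaying transitions from and to origin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study birth and death processes with bounded time-dependent intensities that can also jump from the origin to any state (mass arrivals) and from any state to the origin (catastrophes). Weak ergodicity is known when the infimum over the states of the catastrophe intensity has a divergent time integral. We determine, on the scale of powers, how fast this intensity may instead decay. Suppose that in state $n$ it is of order $n^{-\gamma}$ uniformly in time. Suppose also that mass arrivals are a time-dependent combination of $M$ fixed batch-size distributions with tails $O(n^{-\alpha_j})$. All such processes are weakly ergodic if and only if $\gamma\le1$ and $\sum_j\max(0,1-\alpha_j/\gamma)\le1$. When $\gamma\le 1$ and the sum is less than one, we obtain a power rate of convergence for initial distributions with finite mean. If the catastrophe intensity is only bounded below by a multiple of $n^{-\gamma}$, the condition becomes $\gamma\le\min(1,\alpha_1,\dots,\alpha_M)$. In particular, additional catastrophes can destroy weak ergodicity.

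## 1. Introduction

The object of this paper is an inhomogeneous continuous-time Markov chain $X(t)$, $t\ge0$, on $\{0,1,2,\dots\}$. It jumps from $0$ to a state $n\ge1$ with intensity $r_n(t)$. From a state $n\ge1$ it jumps to $n+1$, $n-1$ and $0$ with intensities $\lambda_n(t)$, $\mu_n(t)$ and $\beta_n(t)$. The jumps governed by $r_n(t)$ are called mass arrivals, and those governed by $\beta_n(t)$ catastrophes.

Chains of this form describe queues that receive batches when empty and are occasionally cleared. See Chen and Renshaw [1] for constant intensities and [2] for time-dependent ones.

Our starting point is the paper [3] of Zeifman, Korotysheva, Satin, Razumchik, Korolev and Shorgin. There the intensities are bounded and are linear combinations of finitely many functions of time, and $r_n(t)$ may decay in $n$ more slowly than exponentially. Theorem 1 of [3], on which the truncation bounds of that paper rest, gives weak ergodicity when
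$$\int_0^\infty\beta_*(t)\,dt=\infty,\qquad \beta_*(t)=\inf_n\beta_n(t).$$
The method was extended to general Markovian queues with catastrophes in [4]. If $\beta_*\equiv0$, the evolution estimated in these papers preserves total mass, so their criteria give nothing. For the $M_t/M_t/S$ queue without mass arrivals, the explicit conditions of [5] require either catastrophes that do not decay with the state or service that outweighs arrivals.

It is natural to ask how far the hypothesis on catastrophes can be weakened. For an irreducible homogeneous chain, recurrence is enough by Orey's theorem [6]. With time-dependent intensities it is not, because two copies of the process may take turns at the origin forever.

We answer the question when $\beta_n(t)$ is of order $n^{-\gamma}$. The answer depends on the number $M$ of functions of time that enter the mass arrival intensities, a parameter that plays no role in the bounds of [3]. Let the intensities be bounded, let the $M$ batch-size distributions have tails $O(n^{-\alpha_j})$, and put
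$$\Theta=\sum_{j=1}^M\max\Big(0,\,1-\frac{\alpha_j}{\gamma}\Big).$$

- If $\gamma\le1$ and $\Theta\le1$, the process is weakly ergodic. For $M=1$ no tail condition is needed (Theorem 1).
- If $\gamma\le1$ and $\Theta<1$, solutions with finite initial means approach each other at a power rate (Theorem 2).
- If $\gamma<1$ and $\Theta>1$, then for any prescribed bounded birth and death intensities, mass arrivals can be chosen so that two solutions stay almost mutually singular forever (Theorem 3).

Together with the cases $\gamma=1$ and $\gamma>1$, this gives a necessary and sufficient condition for the whole class to be weakly ergodic (Corollary 1). For $M\ge2$ distributions with a common exponent $\alpha$, it reads
$$\gamma\le\min\Big(1,\ \frac{M}{M-1}\,\alpha\Big).$$
If $\beta_n(t)$ is only bounded below by a multiple of $n^{-\gamma}$, the factor $M/(M-1)$ disappears (Theorem 4).

The closest result of this form known to us concerns a different problem. Kesten and Lawler [7] showed that switching between two fair games with finite moments of orders $q_1,q_2\in(1,2)$ cannot make the probability of being ahead tend to one if $q_1+q_2>3$. The idea of alternating heavy-tailed distributions comes from the examples of that theory [8]. Our positive results use the zero–two law [9], Blackwell's idea of separating trajectories [10], and a weak form of an inequality of Rogers and Shephard [11]. The versions needed are proved below. Following the volume of a unit ball across scales is a device borrowed from work on harmonic functions of polynomial growth [12, 13].

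Section 2 contains the assumptions and auxiliary bounds. Weak ergodicity and the rate of convergence are derived in Section 3, and the counterexamples in Section 4. Section 5 applies the results to queueing models, and Section 6 lists open questions.

## 2. Description of the process and auxiliary bounds

All intensities are nonnegative measurable functions. Let $A(t)=(a_{ij}(t))$ be the transposed intensity matrix. We always assume that
$$|a_{ii}(t)|\le L\qquad\text{for all } i,\ t, \tag{1}$$
where $L\ge1$. The distribution of $X(t)$ solves $d\mathbf p/dt=A(t)\mathbf p$. We write $U(t,s)$ for the Cauchy operator of this system, $\|\cdot\|$ for the $l_1$-norm and $\mathbf e_n$ for the unit vectors. For any two solutions, $\|\mathbf p^*(t)-\mathbf p^{**}(t)\|$ is nonincreasing. The process is *weakly ergodic* if this distance tends to zero for all pairs of initial distributions.

The condition on catastrophes is
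$$c_1n^{-\gamma}\le\beta_n(t)\le c_2n^{-\gamma},\qquad n\ge1,\ t\ge0, \tag{2}$$
with positive $\gamma,c_1,c_2$. The conditions on $\mathbf r(t)=(r_1(t),r_2(t),\dots)$ are
$$\mathbf r(t)=\sum_{j=1}^M\rho_j(t)\,\mathbf g^j,\qquad \mathbf g^j\in l_1\setminus\{0\}, \tag{3}$$
$$\sum_{m\ge n}|g^j_m|\le Kn^{-\alpha_j},\qquad \alpha_j>0. \tag{4}$$
Every process satisfying the finite-combination assumption of [3] satisfies (3) for some $M$. In the main case $\mathbf g^j$ is the batch-size distribution of the $j$th arrival stream and $\rho_j(t)$ is its intensity, but the positive results allow arbitrary signs. Put
$$a_j=\max(0,1-\alpha_j/\gamma),\qquad \Theta=\sum_j a_j,\qquad \alpha=\min_j\alpha_j .$$
The letter $C$ denotes varying constants that depend only on the constants and vectors in (1)–(4).

In proving positive results we may take the $\mathbf g^j$ linearly independent, since discarding superfluous ones neither increases $\Theta$ nor decreases $\alpha$. Then the $\rho_j$ are bounded by (1), and (4) gives
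$$\sum_{m\ge n}r_m(t)\le Cn^{-\alpha}. \tag{5}$$

We construct $X(t)$ by thinning three independent marked Poisson processes: one for mass arrivals, one for catastrophes, and one of rate $L$ for births and deaths. The points of the last are called *steps*.

For the rest of this section let $\gamma\le1$ and let (1)–(3) hold. Put
$$\tau_n=\frac{n^\gamma}{4L}.$$
This is the time scale of a busy period that starts in state $n$.

Indeed, let $X(u)=n\ge1$ and let $\sigma$ be the next time at which $X=0$. The mean number of steps in $[u,u+\tau_n]$ is at most $n/4$, so with probability at least $1/2$ there are fewer than $n/2$. Given such steps, the process stays in $(n/2,3n/2)$ during this interval until its first catastrophe. The catastrophe intensity there lies between $c_1/(8L\tau_n)$ and $c_2/(2L\tau_n)$. Hence, for every Borel set $F\subset[u,u+\tau_n]$ of Lebesgue measure $|F|$,
$$\Pr(\sigma>u+\tau_n)\ge c,\qquad \Pr(\sigma\in F)\ge c\,|F|/\tau_n, \tag{6}$$
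where $c=\frac12e^{-c_2/(2L)}\min(1,c_1/(8L))$. This value of $c$ is fixed from now on.

For $S\ge1$ let $W(S)$ be the largest integer $W$ with $\tau_W\le S$. Then
$$W(S)\ge3LS,\qquad \beta_n(t)\ge c/S\quad\text{for }1\le n\le2W(S). \tag{7}$$

Let $V$ be the $M$-dimensional span of the $\mathbf g^j$. For $\mathbf v\in V$, $T>0$ and $J\subset(0,\infty)$ put
$$\|\mathbf v\|_T=\sum_{n\ge1}|v_n|\min(\tau_n,T),\qquad \mathbf v\{J\}=\sum_{n:\ \tau_n\in J}v_n .$$
Start the process at a time $s\le T$ from any distribution, and let $v_n$ be the mean number of mass arrivals of size $n$ in $[s,T]$. By (6), each such arrival opens a busy period that lasts at least $\tau_n$ with conditional probability at least $c$. Busy periods are disjoint, and the first $T$ time units of each lie in $[0,2T]$. Therefore
$$\mathbf v=\int_s^Tp_0(u)\,\mathbf r(u)\,du\in V,\qquad \|\mathbf v\|_T\le 2T/c. \tag{8}$$

Identify $V$ with $\mathbb R^M$ through the basis $\mathbf g^j$. Let $B_T$ be the unit ball of $\|\cdot\|_T$, and put
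$$\Phi(T)=\frac1{\operatorname{vol}B_T},\qquad \psi(T)=\frac{\Phi(T)}T .$$
For $T\le S$ we have $\|\mathbf v\|_T\le\|\mathbf v\|_S\le(S/T)\|\mathbf v\|_T$, so $\Phi$ is continuous and nondecreasing.

The ball $B_T$ contains the points $\pm\mathbf g^j/\|\mathbf g^j\|_T$, whence $\Phi(T)\le M!\prod_j\|\mathbf g^j\|_T$. Under (4), for $T\ge2$,
$$\|\mathbf g^j\|_T=\int_0^T\sum_{n:\ \tau_n>u}|g^j_n|\,du\le C\int_0^T\min(1,u^{-\alpha_j/\gamma})\,du\le CT^{a_j}\ln T .$$
Consequently
$$\psi(T)\le CT^{\Theta-1}(\ln T)^M,\qquad T\ge2. \tag{9}$$

We also need a lower bound for the growth of $\Phi$. Let $T\le S$, and suppose that $\|\mathbf v\|_S\ge H\|\mathbf v\|_T$ on a subspace $Z\subset V$ of dimension $m$, where $H>0$. The convex set $B_T$ contains both $B_S$ and $H(B_S\cap Z)$, so it contains $\frac12B_S+\frac H2(B_S\cap Z)$. If $P$ is the orthogonal projection onto $Z^\perp$, Fubini's theorem gives
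$$\operatorname{vol}B_T\ge2^{-M}H^m\operatorname{vol}_{M-m}(PB_S)\operatorname{vol}_m(B_S\cap Z)\ge2^{-M}H^m\operatorname{vol}B_S .$$
The last step uses the Brunn–Minkowski inequality: among parallel sections of a centrally symmetric convex body, the central one has the largest volume. Thus
$$\Phi(S)\ge2^{-M}H^m\,\Phi(T). \tag{10}$$

## 3. Ergodicity bounds

We first show, using only (1), that a process which is not weakly ergodic has two copies that use the origin at different times. Put
$$\Delta(s,x,x')=\lim_{t\to\infty}\tfrac12\|U(t,s)(\mathbf e_x-\mathbf e_{x'})\|,\qquad \Delta^*=\sup_{s,x,x'}\Delta(s,x,x').$$
A vector with zero sum and norm $2d$ is $d$ times a mixture of vectors $\mathbf e_x-\mathbf e_{x'}$. By dominated convergence, failure of weak ergodicity therefore implies $\Delta^*>0$. For the same reason,
$$\Delta(s,x,x')\le\tfrac12\|U(u,s)(\mathbf e_x-\mathbf e_{x'})\|\,\Delta^*,\qquad u\ge s.$$
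Letting $u\to\infty$ gives $\Delta(s,x,x')\le\Delta(s,x,x')\Delta^*$, and so $\Delta^*=1$.

Given $\varepsilon\in(0,1)$, choose $s,x_1,x_2$ with $\Delta(s,x_1,x_2)\ge1-\varepsilon/2$. For each integer $k>s$ there is a set of states $Q_k$ such that the function
$$h_k(t,x)=\Pr(X(k)\in Q_k\mid X(t)=x)$$
satisfies $h_k(s,x_1)-h_k(s,x_2)\ge1-\varepsilon/2$. By the backward equation these functions are $L$-Lipschitz in $t$, so a subsequence converges pointwise to a function $h$ that is continuous in $t$. By bounded convergence, $h(t,X(t))$ is a right-continuous martingale with values in $[0,1]$. Moreover $h(s,x_1)\ge1-\varepsilon/2$ and $h(s,x_2)\le\varepsilon/2$.

Let $X_i$ be the process started from $x_i$ at time $s$, and define
$$\zeta_1=\inf\{t\ge s:h(t,X_1(t))\le\tfrac12\},\qquad \zeta_2=\inf\{t\ge s:h(t,X_2(t))\ge\tfrac12\},$$
$$F_1=\{t\ge s:h(t,0)\le\tfrac12\},\qquad F_2=[s,\infty)\setminus F_1 .$$
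The maximal inequality and the definitions give
$$\Pr(\zeta_i<\infty)\le\varepsilon;\qquad \text{if } t\in F_i \text{ and } X_i(t)=0,\text{ then }\zeta_i\le t. \tag{11}$$
Hence $X_i$ has at most one catastrophe at a time in $F_i\cap[s,\zeta_i]$, and none if $\zeta_i=\infty$. Taking the mean number of such catastrophes, we get
$$\int_{F_i}\mathsf E\big[\beta_{X_i(t)}(t);\ \zeta_i>t\big]\,dt\le\varepsilon. \tag{12}$$
Here $X_i(t)\ge1$ whenever $t\in F_i$ and $\zeta_i>t$.

Now let $\gamma\le1$, let (1)–(3) hold, and suppose that the process is not weakly ergodic. We show that this forces $\psi$ to grow. Take a number $D\ge2$, to be specified later, and apply the above with $\varepsilon=c/(32D)$. The sets
$$\mathcal T_i=\{T\ge2s+1:\ |F_i\cap[T/2,T]|\ge T/4\},\qquad i=1,2,$$
are closed and cover $[2s+1,\infty)$. Put
$$\mathbf v^i(T)=\int_s^T\Pr(X_i(u)=0,\ \zeta_i>u)\,\mathbf r(u)\,du\in V.$$
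This vector counts, in the mean, the mass arrivals of $X_i$ up to time $\min(T,\zeta_i)$. By (8), $\|\mathbf v^i(T)\|_T\le2T/c$. We need two more of its properties.

First, consider a counted arrival of size $n$ at a time $u\le T$, where $\tau_n\in\mathcal T_i$ and $\tau_n\ge2T$. The set $F_i\cap[\tau_n/2,\tau_n]$ lies in $[u,u+\tau_n]$ and has measure at least $\tau_n/4$. By (6), the busy period ends in $F_i$ with conditional probability at least $c/4$. By (11), at most one counted busy period ends in $F_i$, and then $\zeta_i<\infty$. Therefore
$$\mathbf v^i(T)\{\mathcal T_i\cap[2T,\infty)\}\le4\varepsilon/c\le\tfrac18. \tag{13}$$

Second, let $T\in\mathcal T_i$ be so large that $W=W(DT)\ge x_i$. By (7) and (12), there is $t\in F_i\cap[T/2,T]$ with
$$\Pr(\zeta_i>t,\ X_i(t)\le2W)\le4D\varepsilon/c=\tfrac18 .$$
The probability of more than $W$ steps in $[s,T]$ is at most $LT/W\le1/6$. Thus, with probability at least $1-\varepsilon-\frac18-\frac16>\frac12$, we have $\zeta_i>t$ and $X_i(t)>2W$ after at most $W$ steps. On this event an arrival of size greater than $W$ has been counted. Hence
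$$\mathbf v^i(T)\{(DT,\infty)\}\ge\tfrac12\qquad\text{for all large }T\in\mathcal T_i. \tag{14}$$

Take any large $T$. By symmetry we may suppose that $T\in\mathcal T_1$. Let $T'=\inf(\mathcal T_2\cap[T,\infty))$. Since $[T,T')\subset\mathcal T_1$, inequalities (13) and (14) show that $T'$ is finite and
$$\mathbf v^1(T)\{[T',\infty)\}\ge\tfrac38. \tag{15}$$
So $\|\mathbf v^1(T)\|_{T'}\ge3T'/8$, whereas $\|\mathbf v^1(T)\|_T\le2T/c$. Inequality (10) with $m=1$ gives
$$\psi(T')\ge2^{-M}\,\frac{3c}{16}\,\psi(T). \tag{16}$$

Both sets $\mathcal T_i$ are closed, so $T'\in\mathcal T_1\cap\mathcal T_2$. Thus (14) applies to both vectors $\mathbf w^i=\mathbf v^i(T')$. Split $(DT',\infty)$ into
$$J_1=(DT',\infty)\setminus\mathcal T_1,\qquad J_2=(DT',\infty)\cap\mathcal T_1 .$$
Since $J_1\subset\mathcal T_2$, inequality (13) gives $\mathbf w^1\{J_2\}\le\frac18$ and $\mathbf w^2\{J_1\}\le\frac18$. Then (14) gives $\mathbf w^i\{J_i\}\ge\frac38$. Applying the triangle inequality on $J_1$ and $J_2$ separately, we find for all real $b_1,b_2$ that
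$$\|b_1\mathbf w^1+b_2\mathbf w^2\|_{DT'}\ge\frac{DT'}4\big(|b_1|+|b_2|\big)\ge\frac{cD}8\,\|b_1\mathbf w^1+b_2\mathbf w^2\|_{T'} .$$
In particular $\mathbf w^1$ and $\mathbf w^2$ are linearly independent. For $M=1$ this is already a contradiction, and (4) has not been used.

For $M\ge2$ we apply (10) with $m=2$ and combine it with (16):
$$\psi(DT')\ge c'D\,\psi(T),\qquad c'=3\cdot4^{-M-5}c^3. \tag{17}$$
Assume now (4) and $\Theta\le1$. By (5) and (15), $\frac38\le CT(T')^{-\alpha/\gamma}$. Hence $2T\le DT'\le T^q$ for large $T$, where $q=1+\gamma/\alpha$. Iterating $T\mapsto DT'$ from a large $T_0$ produces a sequence $T_k$ for which, by (17) and (9),
$$(c'D)^k\psi(T_0)\le\psi(T_k)\le C(\ln T_k)^M\le Cq^{Mk}(\ln T_0)^M .$$
Neither $c'$ nor $q$ depends on $D$. Choosing $D>q^M/c'$ and letting $k\to\infty$ gives a contradiction. We have proved the following.

**Theorem 1.** *Let $0<\gamma\le1$ and let (1)–(3) hold. Suppose that either $M=1$, or (4) holds with $\Theta\le1$. Then $X(t)$ is weakly ergodic.*

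We turn to the rate of convergence. Let $\gamma\le1$, let (1)–(4) hold, and let $\Theta<1$. Put $\delta=(1-\Theta)/3$, so that $\psi(t)\le Ct^{-2\delta}$ for $t\ge1$ by (9). Fix a state $x\ge1$ and put
$$\mathbf y(t)=U(t,0)(\mathbf e_x-\mathbf e_0),\qquad d(t)=\tfrac12\|\mathbf y(t)\|\le1 .$$
Let $2\le T\le S$, $S\ge x$ and $W=W(S)$. Denote by $\mathbf z(t)$ the part of $\mathbf y(t)$ supported on the states $n>2W$.

We apply the transformation of [3] to the states $n\le2W$ only. Let $\tilde A(t)$ be obtained from $A(t)$ by lowering $\beta_n(t)$ by $\kappa=c/S$ for $1\le n\le2W$. By (7) it is again a transposed intensity matrix, so its Cauchy operator is a contraction. The coordinates of $\mathbf y$ sum to zero, and therefore
$$\frac{d\mathbf y}{dt}=(\tilde A(t)-\kappa I)\mathbf y+\kappa\Big(\mathbf z-\mathbf e_0\sum_nz_n\Big).$$
Variation of constants on $[T/2,T]$ yields
$$d(T)\le e^{-\kappa T/2}d(T/2)+\big(1-e^{-\kappa T/2}\big)\sup_{t\le T}\|\mathbf z(t)\|. \tag{18}$$

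To bound $\mathbf z$, decompose paths at their last exit from the origin. A path that starts at or below $W$ and avoids the origin can exceed $2W$ by time $T$ only if more than $W$ steps occur. This has probability at most $e^{-W+(e-1)LT}\le e^{-LS}$. Hence, for $t\le T$,
$$\|\mathbf z(t)\|\le\int_0^T|y_0(\xi)|\sum_{n>W}r_n(\xi)\,d\xi+(1+LS)e^{-LS}.$$
The last term is at most $C\psi(S)$, because $\psi(S)\ge\Phi(1)/S$.

Split the integral into the blocks $[u,2u]$ with $u=2^{-k}T\ge1$, $k\ge1$, and a remainder inside $[0,2]$. On a block, $|y_0|$ is bounded by the zeroth coordinate of the solution started at time $u$ from the vector $(|y_n(u)|)_n$, whose mass is $2d(u)$. By (8), the block contributes at most $2d(u)\|\mathbf v\|_S/S$ for some $\mathbf v\in V$ with $\|\mathbf v\|_u\le4u/c$. Inequality (10) with $m=1$ gives
$$\|\mathbf v\|_S\le2^M\|\mathbf v\|_u\,\Phi(S)/\Phi(u).$$
So the block contributes at most $Cd(u)\psi(S)/\psi(u)$. In the same way the remainder contributes at most $C\psi(S)$. Summing over the blocks,
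$$\sup_{t\le T}\|\mathbf z(t)\|\le C\psi(S)\Big(1+\sum_u\frac{d(u)}{\psi(u)}\Big). \tag{19}$$

For $N\ge1$ consider the continuous function
$$G(t)=\frac{d(t)^N}{t^{\delta}\psi(t)},\qquad t\ge1 .$$
Call $S$ a *peak* if $G(S)\ge1$ and $G(S)\ge G(u)$ for all $u\in[1,S]$. At a peak, $\psi(S)\le d(S)S^{-\delta}$. Since $d$ is nonincreasing and $\Phi$ is nondecreasing, we also have
$$\frac{d(u)}{d(S)}\le\Big(\frac{d(u)}{d(S)}\Big)^N\le\Big(\frac uS\Big)^\delta\frac{\psi(u)}{\psi(S)}\le\frac Su,\qquad 1\le u\le S. \tag{20}$$

Let $S\ge2D+x$ be a peak, where $D\ge2$ is a new constant, and take $T=S/D$. By (19) and (20),
$$\sup_{t\le T}\|\mathbf z(t)\|\le CD^{-\delta}d(S),$$
with $C$ independent of $D$, $N$ and $x$. Fix $D$ so that $CD^{-\delta}\le\frac12$. Then (18) and (20) give
$$d(S)\le d(T)\le\frac{1+e^{-c/(2D)}}2\,d(T/2)\le\frac{1+e^{-c/(2D)}}2\,(2D)^{1/N}d(S).$$
Fix $N$ so large that the last coefficient is less than one. As $d(S)>0$, there is then no peak $S\ge2D+x$.

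Consequently the maximum of $G$ on any interval $[1,t]$ is either less than one or attained below $2D+x$. Since $G(u)\le u/\Phi(1)$, it follows that $G(t)\le C(1+x)$. Hence
$$d(t)^N\le C(1+x)\,t^\delta\psi(t)\le C(1+x)\,t^{-\delta}.$$
Putting $\eta=\delta/N$ and averaging over $x$, we obtain the next theorem.

**Theorem 2.** *Let $0<\gamma\le1$ and let (1)–(4) hold with $\Theta<1$. There are $C,\eta>0$, depending only on the constants and vectors in (1)–(4), such that*
$$\|\mathbf p^*(t)-\mathbf p^{**}(t)\|\le C\,t^{-\eta}\Big(1+\sum_nn\big(p^*_n(0)+p^{**}_n(0)\big)\Big)$$
*for all initial distributions and all $t\ge1$.*

## 4. Lower bounds

Let $\Theta>1$. Take any uniformly bounded $\lambda_n(t)$, $\mu_n(t)$ and any $\beta_n(t)$ satisfying (2), and put $\Lambda=\sup_{n,t}\lambda_n(t)$. Assume that either $\gamma<1$, or $\gamma=1$ and $\Lambda<c_1$. We construct mass arrivals that make two copies of the process overtake each other in turn.

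Two estimates hold whatever the mass arrivals are. Put $f(0)=0$ and $f(n)=n^\gamma+b$ for $n\ge1$. At a state $n\ge1$, the generator applied to $f$ is at most
$$\Lambda\gamma n^{\gamma-1}-c_1-c_1bn^{-\gamma}.$$
For large $b$ this is bounded above by a negative constant, so Dynkin's formula bounds the mean time to reach the origin by $Cf(n)$. Also, leaving $(n/2,3n/2)$ from $n$ requires a catastrophe or at least $n/2$ steps. Thus, if $X(u)=n\ge1$ and $\sigma$ is the next time at the origin,
$$\mathsf E(\sigma-u)\le Cn^\gamma,\qquad \Pr\big(X\text{ leaves }(n/2,3n/2)\text{ by time }u+t\big)\le Ctn^{-\gamma}. \tag{21}$$

Streams with $a_j=0$ are never switched on, so we may assume that $0<a_j<1$ for all $j$. Put $\theta_j=a_j/\Theta$. Then $\theta_j<a_j$ and $\sum_j\theta_j=1$. Let $j(k)\in\{1,\dots,M\}$ be congruent to $k$ modulo $M$, and define for $k\ge1$
$$\ell_k=\exp\Big(\sum_{i=1}^k\theta_{j(i)}\,i\Big),\qquad n_k=\lceil\ell_k^{1/\gamma}\rceil,\qquad m_k=\ell_k^{\,a_{j(k)}-1},\qquad I_k=(n_k/2,\,3n_k/2).$$
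For $k>M$,
$$\ell_k/\ell_{k-1}=e^{\theta_{j(k)}k},\qquad e^{k-M}\le\ell_k/\ell_{k-M}\le e^k. \tag{22}$$

While stream $j$ is on, it produces batches of size $n_k$ with intensity $m_k$, for every $k$ with $j(k)=j$. By (22) its total intensity is finite, and we increase $L$ if necessary so that (1) holds. Since $m_k\le Cn_k^{-\alpha_{j(k)}}$, relation (22) also shows that its batch-size distribution satisfies (4).

Choose $\omega$ with $0<\omega<\min_j\min(\theta_j,a_j-\theta_j)$ and put
$$t_k=\ell_{k-1}e^{-\omega k}.$$
For large $k$ we have $t_k\ge2t_{k-1}$, and $I_k$ is disjoint from $I_{k-1}$. Take a large $k_0$. Phase $k_0$ is the interval $[0,t_{k_0})$, and phase $k>k_0$ is $[t_{k-1},t_k)$. During phase $k$ only stream $j(k)$ is on.

Suppose that $X\le2n_{k-2}$ at the beginning of phase $k$, and write $j=j(k)$. Imagine for the moment that stream $j$ stays on forever. Before the first batch of size at least $n_k$, the mean time spent at the origin is at most $1/m_k$. For $i<k$ with $j(i)=j$, the mean number of batches of index $i$ before that batch is at most $m_i/m_k$. By (21), the mean waiting time for it is at most
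$$C\ell_{k-2}+\frac C{m_k}\Big(1+\sum_{i<k,\ j(i)=j}m_i\ell_i\Big)\le C\ell_{k-2}+C\ell_k\Big(\frac{\ell_{k-M}}{\ell_k}\Big)^{a_j}.$$
The phase has length at least $t_k/2$. By Markov's inequality and (22), no such batch arrives during the phase with probability at most
$$Ce^{(\omega-\theta_{j(k-1)})k}+Ce^{(\omega+\theta_j-a_j)k}.$$

The first such batch is larger than $n_k$ with probability at most $Cm_{k+M}/m_k\le Ce^{-(1-a_j)k}$. After a batch of size $n_k$, the process leaves $I_k$ by time $t_{k+1}$ with probability at most $Ct_{k+1}/\ell_k\le Ce^{-\omega k}$, again by (21). All these exponents are negative. So, under our supposition about the beginning of phase $k$,
$$\Pr\big(X(t)\in I_k\text{ for all }t\in[t_k,t_{k+1}]\big)\ge1-Ce^{-\omega'k}, \tag{23}$$
where $C$ and $\omega'>0$ do not depend on $k$ or $k_0$. On this event $X\le2n_k$ at the beginning of phase $k+2$, so (23) can be iterated.

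Start one copy from $0$ and apply (23) for $k=k_0,k_0+2,\dots$. Start another from $n_{k_0-1}$. By (21) it stays in $I_{k_0-1}$ until time $t_{k_0}$ with probability at least $1-Ce^{-\omega k_0}$, and then (23) applies for $k=k_0+1,k_0+3,\dots$.

The total probability of failure tends to zero as $k_0\to\infty$. In the absence of failure, at every time $t_k$ with $k\ge k_0$ a specified copy is in $I_k$ and the other is in $I_{k-1}$. The distance between two solutions is nonincreasing, so we obtain the following result.

**Theorem 3.** *Let $\Theta>1$, let $\lambda_n(t)$ and $\mu_n(t)$ be uniformly bounded, and let $\beta_n(t)$ satisfy (2). Assume that $\gamma<1$, or that $\gamma=1$ and $\sup_{n,t}\lambda_n(t)<c_1$. For every $\varepsilon>0$ there are probability distributions $\mathbf g^1,\dots,\mathbf g^M$ satisfying (4), bounded nonnegative step functions $\rho_1,\dots,\rho_M$, and two initial states such that*
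$$\|\mathbf p^*(t)-\mathbf p^{**}(t)\|\ge2-\varepsilon\qquad\text{for all }t\ge0 .$$
*This process reaches the origin in finite mean time from every state and every initial moment.*

For $\gamma>1$ no mass arrivals are needed. Take $\rho_j\equiv0$, $\lambda_n=1$, $\mu_n=0$ and $\beta_n=n^{-\gamma}$. The origin is absorbing, but from state $1$ it is avoided forever with probability $\prod_{n\ge1}(1+n^{-\gamma})^{-1}>0$. For $\gamma\le1$ we combine Theorem 1 with Theorem 3, applied to $\lambda_n=\mu_n=0$ and $\beta_n=n^{-\gamma}$.

**Corollary 1.** *Fix $M\ge1$ and positive $\gamma,\alpha_1,\dots,\alpha_M$. All processes satisfying (1)–(4), with arbitrary constants, are weakly ergodic if and only if*
$$\gamma\le1\qquad\text{and}\qquad\sum_{j=1}^M\max\Big(0,\,1-\frac{\alpha_j}\gamma\Big)\le1 .$$
*The same is true if all intensities are required to be linear combinations of finitely many nonnegative functions of time, as in [3].*

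The condition of [3] bounds catastrophes only from below, so one might expect the upper bound in (2) to be superfluous. We now drop it and show that the threshold changes.

First let $\gamma\le\min(1,\alpha)$, and suppose that the process is not weakly ergodic. Use (11) and (12) with $\varepsilon=1/4$, and put $W=\lceil(Ht)^{1/\gamma}\rceil$. By (5), for a large constant $H$ and all large $t$,
$$\Pr(X_i(t)>2W)\le CtW^{-\alpha}+Lt/W\le(C+L)/H\le\tfrac14 .$$
For large $t\in F_i$ the integrand in (12) is therefore at least $\frac12c_1(2W)^{-\gamma}$, which is of order $1/t$. This is impossible, because $F_1\cup F_2=[s,\infty)$.

Now let $\alpha<\gamma\le1$. Take the single time-independent stream with $r_{2^i}=2^{-\alpha i}$ for $i\ge1$ and all other $r_n$ equal to zero. Choose $\nu\in(\alpha,\gamma)$, put $t_k=2^{\nu k}$, and define the phases $k\ge k_0$ as before. Let $\lambda_n=\mu_n=0$ and $\beta_n=n^{-\gamma}$, with the following changes.

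- In the first half of phase $k$, add $(1/i-1/k)^2$ to $\beta_{2^i}$ for every $i\ge1$, and add $1$ to $\beta_{2^i+1}$ for every $i\ge 1$ with $i\equiv k\pmod2$.
- In the second half of each phase, put $\lambda_{2^i}=1$ for every $i\ge1$.

Let $\chi(t)$ be the indicator of the first halves and $k(t)$ the current phase. The intensities are bounded, and they are linear combinations of the five functions $1$, $\chi$, $\chi/k$, $\chi/k^2$ and $\chi\mathbf 1_{\{k\text{ even}\}}$.

Suppose that phase $k$ begins in state $0$ or $2^{k-2}+1$. For $i\ne k$ we have $|1/i-1/k|\ge1/(i(i+1))$. With the first-half intensities, the mean time to reach $2^k$ is therefore at most
$$1+2^{\alpha k}\Big(1+\sum_{i\ge1}2^{-\alpha i}i^2(i+1)^2\Big)\le C2^{\alpha k}.$$
In the second half, the state $2^k$ moves to $2^k+1$ with intensity one. No added catastrophe acts on $2^k$ during phase $k$. None acts on $2^k+1$ from the middle of phase $k$ until time $t_{k+1}$. Hence $X(t)=2^k+1$ throughout $[t_k,t_{k+1}]$, except with probability at most
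$$C\big(2^{(\alpha-\nu)k}+2^{-\nu k}+2^{(\nu-\gamma)k}\big).$$
These probabilities are summable. As after (23), the copies started from $0$ and from $2^{k_0-1}+1$ stay at distance at least $2-\varepsilon$ if $k_0$ is large.

Without the added catastrophes the same process satisfies (2) and has $M=1$, so Theorem 1 applies to it. The case $\gamma>1$ was settled above. This proves our last statement.

**Theorem 4.** *Fix $M\ge1$ and positive $\gamma,\alpha_1,\dots,\alpha_M$. All processes satisfying (1), (3), (4) and $\beta_n(t)\ge c_1n^{-\gamma}$, with arbitrary constants, are weakly ergodic if and only if $\gamma\le\min(1,\alpha_1,\dots,\alpha_M)$. Moreover, for $0<\alpha<\gamma\le1$ there is a weakly ergodic process, satisfying (1)–(4) with one time-independent stream of exponent $\alpha$, that ceases to be weakly ergodic when its catastrophe intensities are suitably increased. In both processes the intensities are bounded linear combinations of five nonnegative functions of time.*

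## 5. Examples

Consider a three-server queue of the type studied in [3], but with decaying catastrophe intensities:
$$\lambda_n(t)=\bar\lambda(1+\sin2\pi t),\qquad \mu_n(t)=\min(n,3)(1-\sin2\pi t),\qquad \beta_n(t)=\frac{2+\cos2\pi t}{n^\gamma}. \tag{24}$$
The mean arrival rate $\bar\lambda>0$ is arbitrary. Here $\beta_*\equiv0$, so the ergodicity theorems of [3, 4] do not apply.

### 5.1. Case when M = 1

**Example 1.** Let $r_n(t)=g_nr(t)$, where $r(t)$ is bounded and $(g_n)$ is any probability distribution. By Theorem 1, the queue (24) is weakly ergodic for every $\gamma\le1$ and every load. If $(g_n)$ has a finite moment of some positive order, then $\Theta<1$ and Theorem 2 gives a power rate.

The four examples of [3] have $\beta_n(t)=2+\cos2\pi t+1/n$. By the same theorems, they remain weakly ergodic with a power rate when only the term $1/n$ is kept.

**Example 2.** The power rate in Theorem 2 cannot be replaced by a rate faster than every power. Let $\lambda_n=\mu_n=0$ and $\beta_n=n^{-\gamma}$, and let $g_n$ be proportional to $n^{-1-\alpha}$. Let $r(t)=1$ on $[0,\frac12]$ and $r(t)=0$ afterwards. For the solutions started from $0$ and from $1$,
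$$p_0^*(u)-p_0^{**}(u)\ge2e^{-1/2}-1>\tfrac15,\qquad u\le\tfrac12 .$$
Hence $p_n^*(t)-p_n^{**}(t)\ge\frac1{10}g_ne^{-tn^{-\gamma}}$ for $n\ge2$ and $t\ge2$. Summing over $n\ge t^{1/\gamma}$ shows that $\|\mathbf p^*(t)-\mathbf p^{**}(t)\|$ is at least a constant multiple of $t^{-\alpha/\gamma}$.

### 5.2. Case when M ≥ 2

**Example 3.** For two streams, the condition of Corollary 1 is $\gamma\le\min(1,\alpha_1+\alpha_2)$. For any number of streams, if all batch-size distributions have finite mean, one may take $\alpha_j=1$, and the condition is simply $\gamma\le1$. The dependence on $M$ thus appears only with batches of infinite mean.

**Example 4.** Take (24) with $\gamma=3/4$, and let all batch-size tails be $O(n^{-2/5})$. Then $\Theta=7M/15$. With two streams $\Theta=14/15$, so the queue is weakly ergodic, with a power rate, for every choice of bounded stream intensities. With three streams $\Theta=7/5$. Theorem 3 then provides distributions and a switching schedule for which the queue is not weakly ergodic, however small $\bar\lambda$ is.

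## 6. Conclusion

For bounded intensities, the state-independent lower bound on catastrophes used in [3] can be replaced by decay of order $n^{-\gamma}$. Weak ergodicity of the whole class holds exactly when $\gamma\le1$ and $\Theta\le1$. The threshold depends on the number of mass arrival streams, and it becomes $\gamma\le\min(1,\alpha)$ when only a lower bound on catastrophes is imposed.

We have not determined the best exponent in Theorem 2 or any rate of convergence at $\Theta=1$. Nor have we considered truncation bounds for decaying catastrophe intensities. Another open question is a criterion in terms of given batch-size distributions rather than bounds on their tails.

## References

1. A. Chen, E. Renshaw. The M/M/1 queue with mass exodus and mass arrivals when empty. *J. Appl. Probab.* 34 (1997), 192–207.
2. A. Zeifman, A. Korotysheva, Y. Satin, V. Korolev, S. Shorgin, R. Razumchik. Ergodicity and perturbation bounds for inhomogeneous birth and death processes with additional transitions from and to the origin. *Int. J. Appl. Math. Comput. Sci.* 25 (2015), 787–802.
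3. A. Zeifman, A. Korotysheva, Y. Satin, R. Razumchik, V. Korolev, S. Shorgin. Ergodicity and uniform in time truncation bounds for inhomogeneous birth and death processes with additional transitions from and to origin. arXiv:1604.02294. See also *Stochastic Models* 33 (2017), 598–616.
4. A. Zeifman. Bounds on the rate of convergence for Markovian queueing models with catastrophes. arXiv:2011.13582.
5. A. Zeifman, A. Korotysheva, V. Korolev. On the limiting characteristics for an inhomogeneous $M_t|M_t|S$ queue with catastrophes. arXiv:1410.5970.
6. S. Orey. An ergodic theorem for Markov chains. *Z. Wahrsch. Verw. Gebiete* 1 (1962), 174–176.
7. H. Kesten, G. F. Lawler. A necessary condition for making money from fair games. *Ann. Probab.* 20 (1992), 855–882.
8. R. Durrett, H. Kesten, G. Lawler. Making money from fair games. In *Random Walks, Brownian Motion, and Interacting Particle Systems*, Birkhäuser, 1991, 255–267.
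9. Y. Derriennic. Lois « zéro ou deux » pour les processus de Markov. Applications aux marches aléatoires. *Ann. Inst. H. Poincaré B* 12 (1976), 111–129.
10. D. Blackwell. Finite non-homogeneous chains. *Ann. of Math.* 46 (1945), 594–599.
11. C. A. Rogers, G. C. Shephard. Convex bodies associated with a given convex body. *J. London Math. Soc.* 33 (1958), 270–281.
12. T. H. Colding, W. P. Minicozzi II. Harmonic functions on manifolds. *Ann. of Math.* 146 (1997), 725–747.
13. B. Kleiner. A new proof of Gromov's theorem on groups of polynomial growth. *J. Amer. Math. Soc.* 23 (2010), 815–829.
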